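# Private Average Consensus via Non-Coherent Over-the-Air Aggregation: The Four Convergence Regimes Against Curious Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fading and interference are often said to protect privacy for free in over-the-air aggregation. This paper determines which partial sums of the initial states they can hide, and at what cost in convergence rate. We consider a fixed strongly connected network of half-duplex, peak-limited agents with independent Rayleigh fading, publicly known path gains, and no pre-shared secrets. Some agents follow the protocol but collude, and each of them listens continuously with $M$ non-coherent antennas. A privacy requirement prescribes which partial sums each possible coalition may learn, up to a total variation distance of at most $1/2$. We prove that, over all protocols meeting the requirement, the best geometric rate of convergence to the exact average is $\Theta(1)$, $\Theta(1/M)$, or $e^{-\Theta(M)}$, or else convergence is impossible. A rank condition on the path gains and two graph conditions decide which case holds. In particular, a single curious agent can always be denied everything except the average, at a rate independent of $M$, even if it is a cut vertex. We also give the classification for coalitions that know the fading at their additional antennas.

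## I. Introduction

Average consensus is a basic task in multi-agent systems. Over-the-air aggregation lets many agents use one wireless resource block for this task, and its non-coherent form needs neither channel estimation nor phase alignment. Yang et al. [1] gave a half-duplex non-coherent protocol whose limit is an unbiased estimate of the average. Michelusi [2] developed non-coherent decentralized gradient descent, and Deng, Chen, and Larsson [3] obtained mean square convergence to the exact average with row-stochastic mixing.

One advantage of over-the-air aggregation named in [1] is privacy: the channel is expected to mask individual states at no cost. That expectation is not analyzed there, and it faces two difficulties. First, exact consensus requires the agents to overcome the channel noise, which is the supposed mask. Second, a curious agent can install more antennas and average the fading out.

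Private consensus is well understood on point-to-point links. Differential privacy is incompatible with exact convergence [4], but masks that cancel in the sum preserve the average [5], [6]. Assuming private links, Gupta, Katz, and Chopra [6] show how to reveal to a coalition only the sum over each connected component of the honest agents. Vertex cuts are an inherent obstacle in that model [7].

On wireless channels, secure over-the-air computation has been studied for a central receiver, using jamming or artificial noise [8]–[10]. Secret keys can be distilled from noisy observations [11], [12] and from simultaneous transmissions [13], [14]. For a single multi-antenna link, Wong, Bloch, and Shea [15] observe that the key capacity falls roughly in inverse proportion to the eavesdropper's gain advantage, unless the sender has dimensions that the eavesdropper cannot see. These works do not determine what a decentralized non-coherent network must leak, or how fast it can converge while leaking nothing more.

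This paper answers both questions for honest-but-curious coalitions with $M$ antennas per member, on a fixed network with known path gains. The main contributions are as follows.

1. We assign to every requirement on partial sums an explicit class in $\{0,1,2,3\}$. The optimal convergence rate is $\Theta(1)$, $\Theta(1/M)$, and $e^{-\Theta(M)}$ in classes 0, 1, and 2, and exact consensus is impossible in class 3. The network may be directed.
2. We show that superposition overcomes the vertex-cut obstacle. On an undirected network of connectivity $\nu$, everything except the average can be hidden from any $2\nu-1$ colluders, compared with $\nu-1$ on private links [6]. Against one curious agent, the rate does not depend on $M$.
3. We prove the matching converse for all randomized interactive protocols. Its main step uses Bernoulli factories [16] to let the coalition cancel exactly the dependence that interference creates between honest agents.
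4. We show that non-coherence is essential to these gains. If the curious hub of a star knows the fading at its additional antennas, the optimal rate drops from $\Theta(1)$ to $e^{-\Theta(M)}$.

Our constants depend on the network, and we make no claim about their growth with the number of agents.

Section II describes the system and the protocol. Section III states the main results, and Section IV extends them to coherent coalitions. Section V gives examples, and Section VI concludes. Proofs are in the appendices.

*Notations:* $\Lambda_{\mathcal{AB}}$ is the submatrix of $\Lambda$ with rows $\mathcal A$ and columns $\mathcal B$, and $e_{\mathcal A}$ is a subvector of $e$. $\mathrm{Exp}(S)$ is the exponential law with mean $S$. Entropy $H$, mutual information $I$, and relative entropy $D$ are in nats. Distance between laws means total variation distance. The symbols $K$ and $\kappa$ denote positive constants that may change from line to line and depend only on the path gains, the noise powers, and the power limit.

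## II. System Description

### A. Multi-agent Systems and Communication Mechanism

The agent set is $\mathcal V=\{1,\dots,N\}$ with $N\ge3$. Agent $i$ has an initial state $x_i(0)\in[0,1]$, and $\bar x$ is the average of these states. The path gains satisfy $\Lambda_{ij}\ge0$ and $\Lambda_{ii}=0$, and need not be symmetric. Agent $i$ *hears* agent $j$ if $\Lambda_{ij}>0$. The resulting digraph is assumed to be strongly connected.

In slot $k=1,2,\dots$, agent $j$ sends a symbol $s_j(k)$ with energy $e_j(k)=|s_j(k)|^2\le P$. As in [1], the signal at agent $i$ is
$$y_i(k)=\sum_j h_{ij}(k)s_j(k)+n_i(k),$$
where $h_{ij}(k)\sim\mathcal{CN}(0,\Lambda_{ij})$ and $n_i(k)\sim\mathcal{CN}(0,\sigma_i^2)$, with $\sigma_i^2>0$, are all independent and unknown to the agents. An agent can use $y_i(k)$ only if it is silent in slot $k$.

The phase of $y_i(k)$ is uniform and independent of everything else, so the observation reduces to $z_i(k)=|y_i(k)|^2$. Given the energies, the observations are independent, with
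$$z_i(k)\sim\mathrm{Exp}(S_i(k)),\qquad S_i(k)=\sigma_i^2+\sum_j\Lambda_{ij}e_j(k).\tag{1}$$
All means lie in a fixed interval $[S_{\min},S_{\max}]\subset(0,\infty)$. We will use
$$D(\mathrm{Exp}(S)\,\|\,\mathrm{Exp}(S'))=\frac S{S'}-1-\ln\frac S{S'}\le\frac{(S-S')^2}{SS'}.\tag{2}$$

A *protocol* determines each agent's symbols, and its state $x_i(k)$ after slot $k$, from its initial state, its private randomness, and its observations so far. Different agents have independent randomness. All system parameters are public. The error of a protocol is
$$\varepsilon(k)=\sup_{x(0)}\max_i\left(\mathbb E[(x_i(k)-\bar x)^2]\right)^{1/2},$$
and its *rate* is $\liminf_{k\to\infty}-k^{-1}\ln\varepsilon(k)$.

### B. Privacy Requirements

A *coalition* is a set $\mathcal C\subset\mathcal V$ with $1\le|\mathcal C|\le N-2$, and $\mathcal H=\mathcal V\setminus\mathcal C$ is the set of honest agents. Members of $\mathcal C$ follow the protocol.

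Each member has $M\ge1$ antennas with the same path gains and noise power, and with independent fading and noise. They record in every slot, even while the member transmits. The protocol uses only the first antenna, and we call the other $M-1$ *spare*. The *view* of $\mathcal C$ consists of its members' initial states, randomness, and recordings over the infinite time horizon.

**Definition 1.** A *requirement* $\mathcal P$ is a nonempty set of pairs $(\mathcal C,\Pi)$, where $\Pi$ is a partition of $\mathcal V\setminus\mathcal C$. A protocol is *$(\mathcal P,\delta)$-private* if the following holds for every $(\mathcal C,\Pi)\in\mathcal P$. Whenever two initial vectors agree on $\mathcal C$ and have the same sum on each block of $\Pi$, the two laws of the view of $\mathcal C$ are within distance $\delta$.

The protocol may depend on $\mathcal P$, $M$, and $\delta$, but not on which coalition is actually present. The main example is
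$$\mathcal P_t=\{(\mathcal C,\{\mathcal V\setminus\mathcal C\}):1\le|\mathcal C|\le t\},\qquad 1\le t\le N-2,$$
which asks that no $t$ agents learn more than the average.

### C. Classes of Requirements

Fix a coalition. A *circuit* is a nonzero vector $v\in\ker\Lambda_{\mathcal{CH}}$ whose support is minimal under inclusion. We extend it by zero on $\mathcal C$. By (1), a change of the energies along a circuit is invisible to the coalition.

Define three undirected graphs on $\mathcal H$.

- $\mathcal G_0(\mathcal C)$ joins distinct agents $a$ and $b$ if some circuit has $v_a\ne0$, and also $v_b\ne0$ or $(\Lambda v)_b\ne0$.
- $\mathcal G_1(\mathcal C)$ adds to $\mathcal G_0(\mathcal C)$ the pairs in which one agent hears the other.
- $\mathcal G_2(\mathcal C)$ adds to $\mathcal G_1(\mathcal C)$ the pairs heard by a common member of $\mathcal C$.

**Definition 2.** The *class* of $\mathcal P$ is the least $j\in\{0,1,2\}$ such that, for every $(\mathcal C,\Pi)\in\mathcal P$, each block of $\Pi$ lies in one connected component of $\mathcal G_j(\mathcal C)$. If there is no such $j$, the class is 3.

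### D. Consensus Protocol

Let $\mathcal P$ have class $j\le2$. For every coalition occurring in $\mathcal P$, fix a spanning tree of each component of $\mathcal G_j(\mathcal C)$. The protocol runs in stages with parameters $n=n_0,2n_0,4n_0,\dots$, where $2^{n_0}\ge2N$. Each stage uses fresh randomness and has four steps.

1. For each coalition and each edge of its trees, the two endpoints generate over the air a $3n$-bit key that is secret from that coalition (Appendices B and C).
2. Agent $i$ draws $\chi_i$ uniformly from $\{0,\dots,2^n-1\}$ and sets $w_i=\lfloor4^nx_i(0)\rfloor+\chi_i$.
3. For each key, one endpoint adds it to its value and the other subtracts it, modulo $8^n$. The masked values are broadcast to all agents with a channel code.
4. Each agent computes their sum $w\in\{0,\dots,8^n-1\}$ modulo $8^n$. It holds the state $\min\{1,w/(N4^n)\}$ until the next stage ends.

Step 3 is the masking used in [6]. Step 1 replaces the private links assumed there, and it also serves pairs of agents that cannot hear each other.

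## III. Convergence Analysis

We first express $\mathcal G_0(\mathcal C)$ through ranks. A *split* is a partition of $\mathcal H$ into nonempty sets $\mathcal A$ and $\mathcal B$. Define
$$\rho(\mathcal A)=\operatorname{rank}\Lambda_{\mathcal V\setminus\mathcal A,\mathcal A},\qquad d(\mathcal A,\mathcal B)=\rho(\mathcal A)+\rho(\mathcal B)-\rho(\mathcal H).$$
The energies that the two sides deliver to the agents outside them are
$$u_i=\Lambda_{i\mathcal A}e_{\mathcal A}\quad(i\notin\mathcal A),\qquad u_i'=\Lambda_{i\mathcal B}e_{\mathcal B}\quad(i\notin\mathcal B).$$

**Lemma 1.** Every split has the following properties.

- a) $d(\mathcal A,\mathcal B)\ge0$. If equality holds, all $u_i$ and $u_i'$ are linear functions of $\Lambda_{\mathcal{CH}}e_{\mathcal H}$.
- b) An edge of $\mathcal G_0(\mathcal C)$ crosses the split if and only if $d(\mathcal A,\mathcal B)>0$.

*Proof.* See Appendix A. ∎

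The next lemma supplies the raw material for the keys. Put
$$\tau_0=K,\qquad\tau_1=KM,\qquad\tau_2=e^{KM}.$$

**Lemma 2.** For every edge of $\mathcal G_j(\mathcal C)$, there is an experiment that is independent of the initial states and uses at most $L$ slots, followed by at most $L$ error-free public bits. It gives one endpoint a binary variable $X$ and the other a variable $Y$ such that
$$H(X|Z)-H(X|Y)\ge\gamma>0,\qquad L/\gamma^2\le\tau_j.$$
Here $Z$ consists of the coalition's recordings and the public bits.

*Proof.* See Appendix B. ∎

**Theorem 1.** Suppose $\mathcal P$ has class $j\le2$, $M\ge1$, and $0<\delta\le1/2$. For a suitable $n_0$, the protocol of Section II-D is $(\mathcal P,\delta)$-private, $x_i(k)\to\bar x$ almost surely for every $i$, and
$$\varepsilon(k)\le(K/\delta)\,e^{-k/\tau_j}\qquad\text{for all }k.$$

*Proof.* See Appendix C. ∎

The converse must deal with interference. Conditioning on an observation $z_c$ makes the two sides of a split dependent, and this dependence can be turned into a key. The following lemma shows that, when $d=0$, the coalition can append further data to its observations so that the dependence disappears exactly.

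**Lemma 3 (Decoupling).** Suppose $d(\mathcal A,\mathcal B)=0$, and consider one slot. Let the coalition know $e_{\mathcal C}$ and $(z_c)_{c\in\mathcal C}$. Let it also request, for any $c\in\mathcal C$, fresh independent bits distributed as $\mathbf 1\{z_c>1\}$. Using private randomness and a random number $T$ of requests, it can generate a record $W$ with the following properties for all $e\in[0,P]^N$.

- a) $W$ contains $(z_c)_{c\in\mathcal C}$. Its density with respect to a fixed measure has the form $f(W,e_{\mathcal A},e_{\mathcal C})\,g(W,e_{\mathcal B},e_{\mathcal C})$.
- b) $W$ determines nonnegative estimates of $u_i$ for $i\in\mathcal B$, and of $u_i'$ for $i\in\mathcal A$, each with mean square error at most $K/M$.
- c) $\mathbb E[(T-M+1)^+]\le Ke^{-\kappa M}$.

*Proof.* See Appendix D. ∎

**Theorem 2.** Suppose $\mathcal P$ has class $j$, $M\ge1$, and $0\le\delta\le1/2$. Every $(\mathcal P,\delta)$-private protocol satisfies
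$$\varepsilon(k)\ge\frac{e^{-4kr_j}}{2^{15}N}\qquad\text{for all }k,$$
where $r_0=K$, $r_1=K/M$, $r_2=Ke^{-\kappa M}$, and $r_3=0$.

*Proof.* See Appendix E. ∎

Theorems 1 and 2 together give the main result.

**Theorem 3.** Fix the network and a requirement $\mathcal P$. Let $R^*(M)$ be the supremum of the rates of all $(\mathcal P,\delta)$-private protocols. As $M\to\infty$, uniformly in $\delta\in(0,1/2]$,
$$R^*(M)=\begin{cases}\Theta(1)&\text{in class 0},\\ \Theta(1/M)&\text{in class 1},\\ e^{-\Theta(M)}&\text{in class 2}.\end{cases}$$
In these classes, $R^*(M)>0$ for every $M$. In class 3, no such protocol has $\varepsilon(k)\to0$, even for $M=1$.

Borrowing a term from graphical models, define the *moral graph* of the network by joining two agents if one hears the other or if some agent hears both.

**Corollary 1.** Let $M\ge1$ and $0<\delta\le1/2$. A $(\mathcal P_t,\delta)$-private protocol with $\varepsilon(k)\to0$ exists if and only if the moral graph is $(t+1)$-connected. On an undirected $\nu$-connected network, this holds for all $t\le\min\{2\nu-1,N-2\}$. On an undirected network of diameter at most two, it holds for all $t\le N-2$.

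**Corollary 2.**

- a) $\mathcal P_1$ has class 0 on every strongly connected network.
- b) On the complete graph, for almost every choice of gains, $\mathcal P_t$ has class 0 if $t<N/2$ and class 1 otherwise. The same holds for almost every symmetric choice of gains.

*Proof.* See Appendix F for both corollaries. ∎

## IV. Extension to Coherent Coalitions

Call a coalition *coherent* if its view also contains the complex signals and the fading coefficients at its spare antennas. Define $\mathcal G_0'(\mathcal C)$ by joining $a,b\in\mathcal H$ whenever $b$ hears $a$ and no member of $\mathcal C$ hears $a$.

**Theorem 4.** Theorems 1–3 hold for coherent coalitions, provided $\mathcal G_0$ is replaced by $\mathcal G_0'$ throughout Section II, including in the definitions of $\mathcal G_1$ and $\mathcal G_2$.

*Proof.* See Appendix G. ∎

Against a coherent coalition, a rate independent of $M$ therefore requires transmitters outside the coalition's range. Against a non-coherent coalition, linear dependence among the path gains can be enough.

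## V. Examples

All four classes occur with four agents. Let $\mathcal C=\{2,4\}$, and require that it learn only $x_1(0)+x_3(0)$. Put $\Delta_0=\Lambda_{21}\Lambda_{43}-\Lambda_{23}\Lambda_{41}$. Lemma 1 gives the following table for undirected topologies.

| Topology | Class | Optimal rate |
|---|---|---|
| Cycle 1–2–3–4–1 with $\Delta_0=0$ | 0 | $\Theta(1)$ |
| The cycle plus the link 1–3, with $\Delta_0\ne0$ | 1 | $\Theta(1/M)$ |
| The cycle with $\Delta_0\ne0$ | 2 | $e^{-\Theta(M)}$ |
| Path 1–2–4–3 | 3 | No exact consensus |

Next, consider a star with a curious hub. No two leaves hear each other, and every message passes through the hub. By Corollary 2, the leaves can still reveal only their sum, at a rate independent of $M$. If the hub is coherent, Theorem 4 puts the same requirement in class 2.

## VI. Conclusion

For honest-but-curious coalitions and known path gains, we determined which partial sums can be hidden in exact non-coherent average consensus, and how the optimal rate scales with the number of eavesdropping antennas. A rank condition identifies exactly when the rate stays bounded away from zero as antennas are added. Coalitions that deviate from the protocol, uncertain path gains, and the dependence on the network size remain to be studied.

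## Appendix A: Proof of Lemma 1

a) The linear map $\Phi:e_{\mathcal H}\mapsto(u,u')$ has rank $\rho(\mathcal A)+\rho(\mathcal B)$. Since $\Lambda_{c\mathcal H}e_{\mathcal H}=u_c+u_c'$ for $c\in\mathcal C$, we have $\ker\Phi\subseteq\ker\Lambda_{\mathcal{CH}}$. The dimensions of these kernels differ by $d$, so $d\ge0$. If $d=0$, the kernels coincide and $\Phi$ factors through $\Lambda_{\mathcal{CH}}$.

b) Circuits span $\ker\Lambda_{\mathcal{CH}}$, because subtracting a suitable circuit from a nonzero kernel vector shrinks its support. Hence $d>0$ if and only if $\Phi v\ne0$ for some circuit $v$.

Suppose $\Phi v\ne0$, say $\Lambda_{\mathcal V\setminus\mathcal A,\mathcal A}v_{\mathcal A}\ne0$. Then $v_{\mathcal A}\ne0$. If also $v_{\mathcal B}\ne0$, there is a crossing edge. Otherwise $\Lambda_{\mathcal{CA}}v_{\mathcal A}=0$, so $(\Lambda v)_b\ne0$ for some $b\in\mathcal B$, which again gives a crossing edge.

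Conversely, let $v$ witness a crossing edge with $a\in\mathcal A$ and $v_a\ne0$. If $v_{\mathcal B}\ne0$, minimality gives $\Lambda_{\mathcal{CA}}v_{\mathcal A}\ne0$. Otherwise $\Lambda_{\mathcal{BA}}v_{\mathcal A}\ne0$. In both cases $\Phi v\ne0$. ∎

## Appendix B: Proof of Lemma 2

We treat the three kinds of edge separately. Agents not mentioned stay silent.

*1) An edge $\{a,b\}$ given by a circuit $v$.* Scale $v$ so that $\max_i|v_i|=P/4$. Each agent $i$ in its support draws an independent uniform sign $U_i$ and sends energy $P/2+v_iU_i$ for $L$ slots.

Call the mean that a listener would have under the energies $P/2$ its *baseline*. Let $G$ be the event that all signs agree. By minimality, the only kernel vectors supported within the support of $v$ are its multiples. Hence all members of $\mathcal C$ are at their baselines exactly when $G$ occurs.

The mean of each listener takes finitely many values. The listener identifies it from its average observation, with an error probability that tends to zero as $L\to\infty$ and does not depend on $M$. Each member of $\mathcal C$ announces whether it identified its baseline. Let $F$ be the event that all announce yes.

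On $F$, agent $a$ sets $X=U_a$. Agent $b$ sets $Y=U_b$ if $v_b\ne0$. Otherwise it sets $Y=1$ if its identified mean equals its baseline plus $(\Lambda v)_b$, and $Y=-1$ if not. Outside $F$, both variables equal 1. Then $\mathbb P(X\ne Y)\to0$, so $H(X|Y)\to0$.

Given $G$, the sign $U_a$ is uniform and independent of $Z$, for every $M$. For large $L$, therefore,
$$H(X|Z)\ge\mathbb P(F\cap G)\ln2\ge2^{-N}\ln2.$$
Thus $L$ and $\gamma$ can be chosen independently of $M$.

*2) Agent $b$ hears agent $a$.* We use Maurer's idea of reversing the channel by a public message [11]. Let $\theta=(440NM)^{-1/2}$. In slot $t\le L$, agent $a$ sends energy $(1+\theta U_t)P/2$, where the $U_t$ are independent uniform signs.

Let $S_\pm$ be the two possible means at $b$. Let $\mu\in[S_-\ln2,S_+\ln2]$ be the median of the unconditional law of $z_b(t)$, and put $\psi_t=\operatorname{sign}(z_b(t)-\mu)$. Then
$$\mathbb E[\psi_t|U_t]=\beta U_t,\qquad\beta=e^{-\mu/S_+}-e^{-\mu/S_-}\ge\kappa\theta.$$
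Take $L=\lceil10/\beta^2\rceil\le KM$. Agent $b$ draws a uniform sign $X$ and announces all the products $X\psi_t$. Agent $a$ sets $Y=\operatorname{sign}\sum_tU_tX\psi_t$, breaking ties arbitrarily. Hoeffding's inequality gives $\mathbb P(X\ne Y)\le e^{-5}$, so $H(X|Y)\le0.05$.

Let $Z_t$ be the coalition's recordings in slot $t$. Comparing with $\theta=0$ in (2) gives $I(U_t;Z_t)\le2NM\theta^2$. A sign with mean $y$ has entropy between $\ln2-y^2$ and $\ln2-y^2/2$. Since $\mathbb E[\psi_t|Z_t]=\beta\,\mathbb E[U_t|Z_t]$, we obtain
$$
\begin{aligned}
I(X;Z)&\le L\big(\ln2-H(\psi_1|Z_1)\big)\le L\beta^2\,\mathbb E\big[(\mathbb E[U_1|Z_1])^2\big]\\
&\le2L\beta^2I(U_1;Z_1)\le44NM\theta^2=0.1.
\end{aligned}
$$
We may therefore take $\gamma=1/2$.

*3) A member $c\in\mathcal C$ hears both $a$ and $b$.* As in [13], the secret is which of the two agents transmitted. Put
$$s=P\min\{\Lambda_{ca},\Lambda_{cb}\},\qquad\lambda_l=\frac1{\sigma_c^2+ls},\qquad\Delta=\frac{\lambda_0+\lambda_2}2-\lambda_1.$$
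Strict convexity gives $\Delta>0$. For a threshold $\ell>0$, let $o=e^{-\ell(\lambda_0-\lambda_2)/2}$.

Each agent $i\in\{a,b\}$ independently draws a bit $U_i$ that equals 1 with probability $o/(1+o)$, and sends energy $sU_i/\Lambda_{ci}$ in one slot. Agent $c$ announces whether the event $F=\{z_c>\ell\}$ occurred. Set $X=U_a\mathbf 1_F$ and $Y=(U_b,\mathbf 1_F)$. By (1),
$$
\begin{aligned}
p:=\mathbb P(F,U_a\ne U_b)&=\frac{2oe^{-\ell\lambda_1}}{(1+o)^2},\\
\mathbb P(F,U_a=U_b)&=\frac{e^{-\ell\lambda_0}+o^2e^{-\ell\lambda_2}}{(1+o)^2}=pe^{-\ell\Delta}.
\end{aligned}
$$
The binary entropy of $y$ is at most $2\sqrt y$, so $H(X|Y)\le4pe^{-\ell\Delta/2}$.

Now condition on $F\cap\{U_a\ne U_b\}$. Then $X$ is uniform and independent of $z_c$. The other recordings number at most $NM$, and given $X$ they are independent of each other and of $z_c$. Each has a density at least $\omega=S_{\min}/S_{\max}$ times that of $\mathrm{Exp}(S_{\min})$. The two conditional laws of $Z$ thus share a component of mass $\omega^{NM}$, which gives
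$$H(X|Z)\ge p\,\omega^{NM}\ln2.$$
Choose $\ell=KM$ so that $4e^{-\ell\Delta/2}\le\omega^{NM}/10$. Then $L=1$ and $\gamma=p\,\omega^{NM}/2\ge e^{-KM}$ suffice. ∎

## Appendix C: Proof of Theorem 1

*Public messages.* On–off signaling with threshold detection turns every link into a binary memoryless channel of positive capacity. Apply the random coding bound [17] at a small fixed rate, and relay with one transmitter at a time. Any agent can then send $l$ bits to all agents in $Kl$ slots, with failure probability at most $2^{-l}$.

In a stage with parameter $n$, we pad every message to at least $n$ bits. There are at most $K$ messages. Except with probability $K2^{-n}$, the stage coincides with an ideal stage in which all agents use the true messages. In the ideal stage, the recordings made during broadcasts can be simulated from the public messages. It suffices to analyze this ideal stage.

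*Keys.* We use reconciliation and privacy amplification [11], [12], keeping track of the dependence on $\gamma$. Repeat the experiment of Lemma 2 independently $m=\lceil Kn/\gamma^2\rceil$ times, and send the public bits in batches.

Since $X$ is binary, each of $-\ln\mathbb P(X|Y)$ and $-\ln\mathbb P(X|Z)$ exceeds $y$ with probability at most $2e^{-y}$. By Bernstein's inequality, except with probability $2^{-n}$,
$$
\begin{aligned}
-\ln\mathbb P(X^m|Y^m)&\le m\,(H(X|Y)+\gamma/4),\\
-\ln\mathbb P(X^m|Z^m)&\ge m\,(H(X|Z)-\gamma/4).
\end{aligned}\tag{3}
$$

The holder of $X^m$ chooses two independent universal hash functions, given by random binary Toeplitz matrices. Their output lengths are
$$l_1=\lceil m(H(X|Y)+\gamma/4)/\ln2\rceil+n\qquad\text{and}\qquad3n.$$
It publishes both functions and the first hash value, using $O(m)$ bits. The second hash value is the key.

At most $2^{l_1-n}$ strings satisfy the first inequality in (3) for a given $Y^m$. The other endpoint therefore recovers $X^m$, except with probability $2\cdot2^{-n}$.

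For secrecy we use the leftover hash lemma [18] in the following form. If $\mathbb P(X^m|Z^m)\le2^{-h}$ outside an event of probability $\epsilon$, then an $l$-bit universal hash of $X^m$ is within distance $\epsilon+2^{(l-h)/2}$ of a uniform string independent of $Z^m$ and the hash function.

Apply this to the concatenation of the two hashes, so that $l=l_1+3n$. By (3),
$$h-l\ge\frac{m\gamma}{2\ln2}-4n-1\ge2n.$$
Up to distance $K2^{-n}$, the endpoints thus share a uniform key that is independent of the coalition's view of its generation. A whole stage takes at most $K\tau_jn$ slots.

*Privacy.* Fix $(\mathcal C,\Pi)\in\mathcal P$. Reveal to $\mathcal C$ everything about the keys generated for other coalitions. This information is independent of the initial states and of the keys generated for $\mathcal C$. Replace the latter by independent uniform secret keys, at a cost of $K2^{-n}$ in distance.

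Uniform keys on the edges of a tree produce a uniform zero-sum mask on its vertices. The view of the stage therefore depends on the honest initial states only through the sums $\sum_{i\in\Gamma}w_i$, where $\Gamma$ ranges over the components of $\mathcal G_j(\mathcal C)$.

Take two initial vectors as in Definition 1. Each $\Gamma$ is a union of blocks of $\Pi$, so the two values of $\sum_{i\in\Gamma}\lfloor4^nx_i(0)\rfloor$ differ by less than $|\Gamma|$. Because of the uniform variables $\chi_i$, the two laws of $\sum_{i\in\Gamma}w_i$ are within distance $|\Gamma|2^{-n}$. The two views of the stage are thus within distance $K2^{-n}$.

Given $x(0)$, the stages are independent. The infinite-horizon views are therefore within distance $\sum_{s\ge0}K2^{-2^sn_0}$. This is at most $\delta$ for $n_0=\lceil\log_2(K'/\delta)\rceil$, where $K'\ge2N$ is a large network constant.

*Convergence.* Except with probability $K2^{-n}$, all keys agree and all messages are decoded. The masks then cancel. Since $\sum_iw_i<8^n$, every state is within $2^{-n}$ of $\bar x$. The Borel–Cantelli lemma gives almost sure convergence.

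If the last stage completed by slot $k$ has parameter $n$, then $k\le K\tau_jn$ and $\varepsilon(k)^2\le K2^{-n}$. Before the first stage ends, agents keep their initial states, so $\varepsilon(k)\le1$ and $k\le K\tau_jn_0$. Both cases give the stated bound after enlarging the constant in $\tau_j$. ∎

## Appendix D: Proof of Lemma 3

Call a nonnegative random variable *light* if its tail at $y$ is at most $Ke^{-\kappa y}$, uniformly in $e$. We use two results of Nacu and Peres [16].

- Let $\varphi:J\to(0,1)$ be real analytic on a closed interval $J\subset(0,1)$. There is an algorithm that turns independent tosses of a coin with unknown bias $p\in J$ into one toss with bias exactly $\varphi(p)$. The number of tosses has an exponential tail, uniformly on $J$ (their Theorem 2 and Proposition 21). We call this algorithm a *factory*.
- A sum of a light number of i.i.d. light variables is light, even if the number depends on the summands (their Proposition 12, whose proof gives uniform constants).

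All calls below use fresh bits and fresh randomness.

*Step 1: coins that depend on one side only.* A requested bit has bias $p=e^{-1/S_c}$. The factory for $\varphi(p)=-1/(2S_{\max}\ln p)$ gives a coin of bias $S_c/(2S_{\max})$. The coalition can toss coins of bias $e_c/P$ and of bias 1 without any requests.

By Lemma 1 a), every $u_i$ is a fixed linear combination $\sum_l\beta_lp_l$ of these biases, and so is every $u_i'$. Choose a constant $\eta>0$ such that $\eta S_{\max}\le1/4$, and such that $\eta\sum_l|\beta_l|\le1/4$ for all these combinations.

With probability $\eta|\beta_l|$, toss coin $l$, reversing the result if $\beta_l<0$. With a further probability $1/2-\eta\sum_{\beta_l<0}|\beta_l|$, declare heads. Otherwise declare tails. This produces coins with biases
$$\tfrac12+\eta u_i\qquad\text{and}\qquad\tfrac12+\eta u_i'\tag{4}$$
from a light number of requests. Only their outcomes will enter the record. The tosses used to produce them are discarded.

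*Step 2: trials.* Fix $c\in\mathcal C$. Choose uniformly among three coins with biases
$$\tfrac12+\eta u_c,\qquad\tfrac12+\eta u_c',\qquad\tfrac12+\eta(\sigma_c^2+\Lambda_{c\mathcal C}e_{\mathcal C}),$$
and toss the chosen coin. The result has bias $1/2+\eta S_c/3$. Let $\lambda=2/S_{\min}$. A second factory turns such tosses into a success with probability $\alpha=1/(\lambda S_c)$.

Call one run of this factory a *trial*. Its *trace* $\omega$ lists which of the three coins was chosen at each toss, together with the outcome. There are countably many traces, and the trace determines whether the trial succeeds.

The probability $\pi(\omega)$ of a trace is a constant times a product of powers of the three biases and their complements. It is therefore a function of $(\omega,e_{\mathcal A},e_{\mathcal C})$ times a function of $(\omega,e_{\mathcal B})$.

*Step 3: completing the observation.* We regard $z_c$ as the first success in a Poisson stream of trials, and sample a history for it. A similar completion of rejected proposals is used for Bayesian computation in [19].

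Given $z_c=z$, run a Poisson number of trials with mean $\lambda z$, and keep the traces $\omega_1,\dots,\omega_n$ of those that fail. Then run new trials until one succeeds, and keep only its trace $\omega_0$. Discard everything else, including the total number of trials.

By Poisson thinning, the joint density of $(z_c,n,\omega_0,\dots,\omega_n)$ is
$$
\begin{aligned}
&\lambda\alpha e^{-\lambda\alpha z}\cdot e^{-\lambda z(1-\alpha)}\frac{(\lambda z)^n}{n!}\prod_{l=1}^n\pi(\omega_l)\cdot\frac{\pi(\omega_0)}\alpha\\
&\qquad=\lambda e^{-\lambda z}\frac{(\lambda z)^n}{n!}\prod_{l=0}^n\pi(\omega_l).
\end{aligned}\tag{5}
$$
The parameter $\alpha$, which couples the two sides, has cancelled. By Step 2, the density (5) has the required product form.

Do this independently for every $c\in\mathcal C$. Since $z_c$ is light and $\alpha\ge S_{\min}/(2S_{\max})$, the number of trials is light. So is the total number of requests.

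*Step 4: estimates.* Toss the coins (4) a further $m=\lceil\kappa_1M\rceil$ times each, for $u_i$ with $i\in\mathcal B$ and for $u_i'$ with $i\in\mathcal A$. The constant $\kappa_1$ is chosen below.

Let $W$ consist of these outcomes and the tuples from Step 3. The added outcomes preserve the product form, which proves a). The empirical estimates, truncated below at zero, have mean square error at most $1/(4\eta^2m)$, which proves b).

Choose a constant $\theta>0$ such that $\mathbb E[e^{\theta T'}]\le2$ whenever $T'$ is the number of requests for all of Step 3, or for one coin in (4). Independence gives $\mathbb E[e^{\theta T}]\le2^{1+Nm}$. With $\kappa_1=\theta/(2N)$,
$$\mathbb E[(T-M+1)^+]\le\theta^{-1}\,\mathbb E[e^{\theta(T-M+1)}]\le Ke^{-\theta M/2},$$
which proves c). ∎

## Appendix E: Proof of Theorem 2

First let $j\ge1$. For some $(\mathcal C,\Pi)\in\mathcal P$, a block of $\Pi$ contains agents $a$ and $b$ from different components of $\mathcal G_{j-1}(\mathcal C)$. Let $\mathcal A$ be the component of $a$, and let $\mathcal B=\mathcal H\setminus\mathcal A$.

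By Lemma 1, $d(\mathcal A,\mathcal B)=0$. If $j\ge2$, no link joins the two sides. If $j=3$, it is also true that no member of $\mathcal C$ hears both sides.

Let $x_a(0)=\xi$ and $x_b(0)=\zeta$ be independent and uniform on $\{1/q,2/q,\dots,1\}$, where $q$ is chosen later. Set all other initial states to zero. Let $V_k$ be the coalition's view through slot $k$.

*Step 1: replacing the view by records.* As in the intrinsic information bound of Maurer and Wolf [20], we let the adversary process its view and discard part of it.

For $j\in\{1,2\}$, apply Lemma 3 in every slot. Serve the requests at member $c$ from its $M-1$ spare antennas. If these run out, use fictitious additional antennas, which do not affect the protocol. For $j=3$, take $W=(z_c)_{c\in\mathcal C}$, which already has property a) and needs no requests.

Let $\overline W_k$ consist of the coalition's protocol randomness and the first $k$ records. It determines the coalition's energies and states through slot $k$.

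Let $\Omega$ be the auxiliary randomness used to make the records. It is independent of $(\xi,V_k)$ and is not included in $\overline W_k$. Let $O$ be the string of all bits read from fictitious antennas. Then $\overline W_k$ is a function of $(V_k,\Omega,O)$.

Given $(V_k,\Omega)$, the bits already read determine whether another is requested. The possible strings $O$ thus form a prefix-free set, so $H(O|V_k,\Omega)\le\mathbb E|O|\ln2$. Hence
$$H(\xi|V_k)\le H(\xi|\overline W_k)+\mathbb E|O|\ln2.\tag{6}$$
By Lemma 3 c), $\mathbb E|O|\le kKe^{-\kappa M}$. For $j=3$, the string $O$ is empty.

*Step 2: the two sides are nearly independent given the records.* Let $\mathbb P$ be the joint law of the initial states, the protocol randomness, the records, and the honest observations through slot $k$. For convenience, every honest agent has an observation in every slot and ignores it when transmitting.

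Define a second law $\mathbb Q$ by the same slot-by-slot rules, with one change. In the mean of $z_i$, replace $u_i'$ by its estimate from the current record if $i\in\mathcal A$, and replace $u_i$ by its estimate if $i\in\mathcal B$. For $j\ge2$ these cross terms are zero, and we take $\mathbb Q=\mathbb P$.

For $j=1$, the chain rule, (2), and Lemma 3 b) give
$$D(\mathbb P\|\mathbb Q)\le kK/M.$$

Fix $\overline W_k$. Under $\mathbb Q$, each observation density involves the private data and observations of only one side. By Lemma 3 a), each record density is a product of two such one-sided factors. The initial states and the randomness of the two sides are independent. Hence $\xi$ and $\zeta$ are conditionally independent given $\overline W_k$ under $\mathbb Q$.

Mutual information is the smallest relative entropy to a product law. Under $\mathbb P$, it follows that
$$I(\xi;\zeta|\overline W_k)\le D(\mathbb P\|\mathbb Q).$$
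Combining this with (6) gives, for $j=1,2,3$,
$$H(\xi|V_k)\le H(\xi|\zeta,\overline W_k)+kr_j.\tag{7}$$

*Step 3: accuracy.* Fix $c\in\mathcal C$, and estimate $\xi$ by the grid point nearest to $Nx_c(k)-\zeta$. By Markov's inequality, the error probability satisfies $p_e\le4N^2q^2\varepsilon(k)^2$. Fano's inequality gives
$$H(\xi|\zeta,\overline W_k)\le\ln2+p_e\ln q.\tag{8}$$

*Step 4: privacy.* Put $\Sigma=\xi+\zeta$. Let $\xi'$ have the law of $\xi$ given $\Sigma$, and be conditionally independent of $V_k$ given $\Sigma$. By privacy, the laws of $(\xi,\Sigma,V_k)$ and $(\xi',\Sigma,V_k)$ are within distance $\delta$.

These laws have the same marginal on $(\Sigma,V_k)$. They can therefore be coupled with a common $(\Sigma,V_k)$ so that $\mathbb P(\xi\ne\xi')\le\delta$. By Fano's inequality,
$$H(\xi|\Sigma)=H(\xi'|\Sigma,V_k)\le H(\xi|V_k)+\ln2+\delta\ln q.$$
Since $\Sigma$ takes fewer than $2q$ values, $H(\xi|\Sigma)=2\ln q-H(\Sigma)\ge\ln q-\ln2$. Together with (7) and (8), this yields
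$$(1-\delta-p_e)\ln q\le3\ln2+kr_j.\tag{9}$$

Inequality (9) also holds for $j=0$, with any three distinct agents $a,b,c$. Indeed, by (2), each observation of agent $c$ carries at most $K$ nats about $\xi$, given $\zeta$, the agent's randomness, and its earlier observations. Fano's inequality then gives $(1-p_e)\ln q\le\ln2+Kk$.

Finally, take $q=\lfloor2^{12}e^{4kr_j}\rfloor+1$. Since $\delta\le1/2$, (9) forces $p_e>1/4$. Therefore
$$\varepsilon(k)>\frac1{4Nq}\ge\frac{e^{-4kr_j}}{2^{15}N}.\qquad∎$$

## Appendix F: Proofs of Corollaries 1 and 2

*Corollary 1.* Suppose no edge of the moral graph crosses a split. Then $\Lambda_{\mathcal{AB}}$ and $\Lambda_{\mathcal{BA}}$ vanish, and $\Lambda_{\mathcal{CA}}$ and $\Lambda_{\mathcal{CB}}$ have disjoint sets of nonzero rows. Thus $d=0$, and no edge of $\mathcal G_2(\mathcal C)$ crosses the split.

Conversely, a crossing edge of the moral graph gives a crossing edge of $\mathcal G_2(\mathcal C)$. The only case to check is an honest common listener, which has a link to the opposite side. Hence $\mathcal G_2(\mathcal C)$ is connected exactly when the moral graph stays connected after deleting $\mathcal C$. Theorem 3 gives the first claim.

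On an undirected network, consider a split crossed by no edge of the moral graph. The sets of outside neighbors of $\mathcal A$ and of $\mathcal B$ are disjoint subsets of $\mathcal C$, and each is a vertex cut. Thus $|\mathcal C|\ge2\nu$. If the diameter is at most two, the moral graph is complete. ∎

*Corollary 2.* a) Strong connectivity gives $\rho(\mathcal A),\rho(\mathcal B)\ge1$, while $\rho(\mathcal H)\le|\mathcal C|=1$. Every split has $d>0$, so $\mathcal G_0(\mathcal C)$ is connected.

b) The entries of $\Lambda_{\mathcal V\setminus\mathcal A,\mathcal A}$ are distinct free variables, even when $\Lambda$ is symmetric. For almost every choice of gains, therefore, $\rho(\mathcal A)=\min\{|\mathcal A|,N-|\mathcal A|\}$ for all $\mathcal A$.

If $|\mathcal H|\le|\mathcal C|$, every split has $d=0$. If $|\mathcal H|>|\mathcal C|$, then either $\rho(\mathcal A)+\rho(\mathcal B)=|\mathcal H|$, or one of these two ranks exceeds $|\mathcal C|$. In both cases $d>0$. Finally, $\mathcal G_1(\mathcal C)$ is always complete. ∎

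## Appendix G: Proof of Theorem 4

*Achievability.* The agents send $s_i=\sqrt{e_i}$. Only Appendix B needs attention.

For an edge of $\mathcal G_0'$, use experiment 1 with the circuit supported on the unheard agent $a$. The coalition's recordings do not depend on $U_a$.

In experiment 2, a spare antenna at $c$ with known fading contributes relative entropy at most
$$\Lambda_{ca}\big(\sqrt{e_a}-\sqrt{P/2}\big)^2/\sigma_c^2\le K\theta^2.$$
It suffices to reduce $\theta$ by a constant factor.

In experiment 3, the two laws of the fading and signal at a spare antenna are mutually absolutely continuous, and they do not depend on $M$ or $\ell$. They share a component of constant positive mass, so it suffices to reduce $\omega$.

*Converse.* Suppose no edge of $\mathcal G_0'$ crosses a split. Then every $u_i$ and $u_i'$ is a linear combination of energies of agents heard by $\mathcal C$. We construct a coin for each such energy.

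Let $c\in\mathcal C$ hear agent $i$. Take $N$ spare antennas of $c$, and let $G$ be their fading matrix from the agents that $c$ hears. The event $G^*G\succeq\sigma_c^2I$ has a fixed probability $p_0>0$, independent of the symbols.

On this event, zero forcing followed by the addition of independent Gaussian noise gives $\hat s_i\sim\mathcal{CN}(s_i,1)$. Declare heads with probability $e^{-|\hat s_i|^2}$. Outside the event, declare tails. The resulting bit has bias $(p_0/2)e^{-e_i/2}$, and a factory converts such bits into a coin of bias $(1+e_i/P)/3$.

Use these bits as the requests in Step 1 of Appendix D. Each member can serve $\lfloor(M-1)/N\rfloor$ requests per slot. After dividing $\kappa_1$ by $N$, the expected excess over this number is still at most $Ke^{-\kappa M}$. The rest of Appendices D and E applies unchanged. ∎

## References

[1] H. Yang, X. Chen, L. Huang, S. Dey, and L. Shi, "Distributed average consensus via noisy and non-coherent over-the-air aggregation," arXiv:2403.06920, 2024.

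[2] N. Michelusi, "Non-coherent over-the-air decentralized gradient descent," arXiv:2211.10777, 2022.

[3] Y. Deng, Z. Chen, and E. G. Larsson, "Non-coherent over-the-air distributed consensus: Algorithm design and power control optimization," arXiv:2611.03378, 2026.

[4] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design," *Automatica*, vol. 81, 2017.

[5] Y. Mo and R. M. Murray, "Privacy preserving average consensus," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[6] N. Gupta, J. Katz, and N. Chopra, "Information-theoretic privacy in distributed average consensus," arXiv:1809.01794, 2018.

[7] M. Bläser, A. Jakoby, M. Liśkiewicz, and B. Manthey, "Private computation: k-connected versus 1-connected networks," *J. Cryptology*, vol. 19, 2006.

[8] M. Frey, I. Bjelaković, and S. Stańczak, "Towards secure over-the-air computation," arXiv:2001.03174, 2020.

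[9] L. Maßny and A. Wachter-Zeh, "Secure over-the-air computation using zero-forced artificial noise," arXiv:2212.04288, 2022.

[10] D. Nordlund, L. Maßny, A. Wachter-Zeh, E. G. Larsson, and Z. Chen, "Secure over-the-air computation against multiple eavesdroppers using correlated artificial noise," arXiv:2512.01778, 2025.

[11] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[12] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. I. Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[13] B. Alpern and F. B. Schneider, "Key exchange using 'keyless cryptography'," *Inf. Process. Lett.*, vol. 16, 1983.

[14] I. Csiszár and P. Narayan, "Secrecy generation for multiaccess channel models," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[15] T. F. Wong, M. Bloch, and J. M. Shea, "Secret sharing over fast-fading MIMO wiretap channels," arXiv:0812.2719, 2008.

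[16] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, vol. 15, no. 1A, pp. 93–115, 2005.

[17] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[18] R. Renner and S. Wolf, "Simple and tight bounds for information reconciliation and privacy amplification," in *Proc. ASIACRYPT*, 2005.

[19] V. Rao, L. Lin, and D. B. Dunson, "Data augmentation for models based on rejection sampling," *Biometrika*, vol. 103, 2016.

[20] U. M. Maurer and S. Wolf, "Unconditionally secure key agreement and the intrinsic conditional information," *IEEE Trans. Inf. Theory*, vol. 45, 1999.
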